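# A SHARP SAMPLE SIZE THRESHOLD FOR LOCAL CONVERGENCE OF NON-WHITENED ONE-UNIT ICA ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many samples the non-whitened FastICA algorithm and its conjugate gradient (CG) counterpart need in order to converge locally to a source, when the number $m$ of sources is large. For the kurtosis contrast, we compute the limit of the linear convergence factor of FastICA and the exact sample size at which it reaches one. For uniformly distributed sources, this size is $\frac34\sqrt{15/7}\,m\sqrt{\log m}$. For a source with tails $\exp(-|u/b|^\alpha)$, $\alpha<4$, it is an explicit multiple of $m(\log m)^{2/\alpha}$. What happens below the threshold depends on the sign of the kurtosis. If it is negative, FastICA becomes unstable, although the cost function keeps a consistent non-degenerate minimum. If it is positive, the local maximum itself disappears, so the CG algorithm gains nothing.

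**Index Terms**— Independent component analysis (ICA), FastICA, conjugate gradient algorithm, sample size, leave-one-out analysis.

## 1. INTRODUCTION

One-unit linear Independent Component Analysis (ICA) extracts a single source from $m$ linear mixtures of $m$ independent signals. Its standard solver is FastICA [2], which is valued for a local convergence rate that is at least quadratic. That rate refers to exact expectations, whereas the algorithm is run on averages over $n$ samples.

Shen, Diepold and Hüper [1] analyze a non-whitened FastICA and develop a conjugate gradient (CG) algorithm for the associated cost function. On three uniform sources, they observe that FastICA converges only linearly, at a speed that improves with $n$. They expect the CG algorithm to keep its rate on finite samples. This suggests a question. *What is the linear convergence factor of FastICA in terms of $m$ and $n$, and are there sample sizes at which only the CG algorithm can converge to the source?*

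For fixed $m$ and large $n$, FastICA has an attracting fixed point near each source [3], whose accuracy is known [4]. On short records, spiky outputs caused by overlearning are well documented [5]. For growing $m$, the global maximizer of the sample kurtosis is inconsistent when $n\ll m^2$. This was derived by statistical physics methods in [6] and proved by Auddy and Yuan [7], who also show that a suitably initialized fixed point iteration succeeds when $n\gtrsim m^2$. The first step from a random start is studied in [8]. To our knowledge, neither the convergence factor in high dimension nor the sample size needed for local convergence has been determined.

We determine both for the kurtosis contrast. Let $\kappa$ be the excess kurtosis of the wanted source. The convergence factor tends to the smallest solution $\rho$ of

$$\sqrt{\rho}\,\Big(1-\operatorname{sgn}(\kappa)\frac{\rho}{3}\Big)=\Lambda, \tag{1}$$

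where $\Lambda$ is an explicit load parameter. For uniform sources, $\Lambda^2=\lim\frac{15}{7}(m/n)^2\log n$. Local convergence is lost at $\Lambda=4/3$ if $\kappa<0$, and at $\Lambda=2/3$ if $\kappa>0$. Only in the first case does the CG algorithm survive.

The mechanism is that each sample feeds back on its own output with weight $m/n$, and the largest output sets the convergence factor. Even for a bounded source this output is large, because the residual interference has Gaussian tails. The proof uses the leave-one-out method of [9, 10], and the device of splitting off the largest coordinates, familiar from covariance estimation [11].

Section 2 sets up the problem and collects estimates on the data. Section 3 treats the two algorithms, and Section 4 evaluates the thresholds for common sources. Each statement is preceded by its proof.

## 2. PRELIMINARIES

Let $w=A(s,z^\top)^\top$ with $A\in\mathbb R^{m\times m}$ invertible. Here $s$ is the wanted source and $z\in\mathbb R^{m-1}$ contains the others. All sources are independent, with zero mean and unit variance. We observe independent copies $w_1,\dots,w_n$ and write $\hat{\mathbb E}$ for the sample mean. Put $\hat C=\hat{\mathbb E}[ww^\top]$ and $\varphi(x)=(x^\top\hat Cx)^{1/2}$. For the nonlinearity $G(y)=y^4/4$, the FastICA map and the cost function of [1] become

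$$\Phi(x)=\frac{\hat C^{-1}\hat{\mathbb E}[(x^\top w)^3w]}{\varphi(x)^3}-\frac{3x}{\varphi(x)},\qquad f(x)=\frac{\hat{\mathbb E}[(x^\top w)^4]}{4\varphi(x)^4}. \tag{2}$$

We regard both as defined on $\mathbb{RP}^{m-1}$. With $g=A^\top x$, the interference-to-signal ratio is $\mathrm{ISR}(x)=\sum_{j\ge2}g_j^2/g_1^2$. The set $\mathcal U_\delta=\{[x]:\mathrm{ISR}(x)<\delta^2\}$ is a neighborhood of the correct demixing vector.

**Assumption 1** *We let $m\to\infty$ with $n\le m^3$ and $\gamma:=m/n\to0$. The entries of $z$ have uniformly bounded sub-Gaussian norms. The law of $s$ is fixed, with $\mu:=\mathbb Es^4$, $\kappa:=\mu-3\ne0$ and $\sigma^2:=\mathbb Es^6-\mu^2>0$. As $u\to\infty$, it satisfies one of the following.*

- *(L) $u^{-4}\log\mathbb P(|s|>u)\to-\infty$. This includes bounded sources.*
- *(H) $\log\mathbb P(|s|>u)\sim-(u/b)^\alpha$, where $b>0$ and $0<\alpha<4$.*

*Finally, the following limit exists in $[0,\infty]$:*

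$$\Lambda^2:=\lim\frac{6\sigma^2\gamma^2\log n}{|\kappa|^3}\ \text{ in case (L)},\qquad \Lambda^2:=\lim\frac{3b^2\gamma(\log n)^{2/\alpha}}{|\kappa|}\ \text{ in case (H)}. \tag{3}$$

Outputs will be measured on the scale $L:=(|\kappa|/(3\gamma))^{1/2}$. We also set

$$(a,\Gamma):=\Big(2,\ \frac{\kappa^2L^2}{2\sigma^2\gamma}\Big)\ \text{ in case (L)},\qquad (a,\Gamma):=\big(\alpha,\ (L/b)^\alpha\big)\ \text{ in case (H)}. \tag{4}$$

Then $(\log n)/\Gamma\to\Lambda^a$. Since $\Gamma$ grows as a power of $1/\gamma$, every fixed power of $\gamma$ is $e^{o(\Gamma)}$.

All estimates on the data are asserted *with high probability* (w.h.p.), that is, with probability tending to one. The positive constants $c,C$ depend neither on $m$ nor on the radii $r,r_0,\delta$ used below. Each $o(1)$ is bounded by a deterministic null sequence, uniformly over the points and index sets concerned.

The substitution $x\mapsto A^\top x$ turns $\Phi$, $f$ and ISR into the same objects for $A=I$. We therefore take $A=I$, so that $w_t=(s_t,z_t)$. For the same reason, our results also hold for data whitened by $\hat C^{-1/2}$.

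Let $\varphi(x)=1$, $y=x^\top w$ and $\beta=\hat{\mathbb E}[y^4]$. The point $[x]$ is critical for $f$ exactly when

$$\hat{\mathbb E}[y^3w]=\beta\hat Cx. \tag{5}$$

In that case $\Phi(x)=(\beta-3)x$, and the fixed points of FastICA are the critical points with $\beta\neq3$. Identify the tangent space with $\mathcal T_x=\{\xi:\xi^\top\hat Cx=0\}$, along which $\varphi$ is stationary. Differentiating (2) at a fixed point gives the Jacobian of the projective map and the Hessian of $f$ (compare [3]):

$$J=\frac{3}{\beta-3}\Big(\hat C^{-1}\hat{\mathbb E}[y^2ww^\top]-I\Big)\Big|_{\mathcal T_x},\qquad \mathrm D^2f(x)(\xi,\xi)=(\beta-3)\,\xi^\top\hat C(J-I)\xi. \tag{6}$$

The operator $J$ is self-adjoint with respect to $\hat C$. Its spectral radius is the linear *convergence factor*. The fixed point is *attracting* if this factor is below one, and *unstable* if it exceeds one.

We now turn to the data. For $T\subseteq\{1,\dots,n\}$, let $W_T$ and $Z_T$ have the columns $w_t$ and $z_t$, $t\in T$, and let $s_T=(s_t)_{t\in T}$. We write $W$ for the full data matrix.

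By [12, Theorem 4.6.1], the singular values of $Z_T$ lie within $C(\sqrt{|T|}+u)$ of $\sqrt{m-1}$, except with probability $2e^{-u^2}$. Taking $u^2=2|T|\log(en/|T|)$ allows a union bound over all nonempty $T$. Moreover, $\sum_ts_t^8\le Cn$, so Hölder's inequality gives $\|s_T\|^2\le Cn^{1/4}|T|^{3/4}$. Hence

$$\|W_T\|^2\le C\big(m+n^{1/4}|T|^{3/4}\big)\quad\text{for all }T. \tag{7}$$

Put $k=\lceil m\sqrt\gamma\rceil$. Then $n^{1/4}k^{3/4}=o(m)$, and the same estimates give

$$\|W_T^\top W_T/m-I\|=o(1),\qquad\|s_T\|^2=o(m)\qquad\text{for all }|T|\le4k. \tag{8}$$

For $\xi\in\mathbb R^m$, let $T(\xi)$ consist of the $k$ indices with the largest $|w_t^\top\xi|$, ties being broken by index. With $H:=\operatorname{diag}(2\mu,-\kappa,\dots,-\kappa)$, we claim that

$$\Big\|\frac1n\sum_{t\notin T(e_1)}(3s_t^2-\mu)w_tw_t^\top-H\Big\|=o(1),\qquad\|\hat C-I\|=o(1). \tag{9}$$

To see this, condition on the $s_t$ and put $c_t=(3s_t^2-\mu)\mathbf 1_{t\notin T(e_1)}$. Then $\max|c_t|\le C\gamma^{-1/2}$ and $\sum c_t^2(1+s_t^2)\le Cn$. The averages of $c_t$ and $c_ts_t^2$ tend to $-\kappa$ and $2\mu$, because deleting $k=o(n)$ terms is negligible by the Cauchy–Schwarz inequality. Bernstein's inequality on a $1/4$-net of the sphere gives

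$$\Big\|\frac1n\sum c_t(z_tz_t^\top-I)\Big\|\le\frac Cn\Big(\sqrt{m\textstyle\sum c_t^2}+m\max|c_t|\Big)\le C\sqrt\gamma.$$

The off-diagonal block $\frac1n\sum c_ts_tz_t$ has mean squared norm $O(\gamma)$. This proves the first part of (9), and the choice $c_t=1$ proves the second.

For a unit vector $\xi$, (7) shows that the $j$-th largest $(w_t^\top\xi)^2$ is at most $C(m/j+(n/j)^{1/4})$. Summing the squares over $j>k$ gives $\sum_{t\notin T(\xi)}(w_t^\top\xi)^4\le Cn$. Thus, for all unit vectors $\xi,\zeta$,

$$\max_{t\notin T(\xi)}(w_t^\top\xi)^2\le C\gamma^{-1/2},\qquad\frac1n\sum_{t\notin T(\xi)}(w_t^\top\xi)^2(w_t^\top\zeta)^2\le C. \tag{10}$$

In the last sum, the indices in $T(\zeta)$ contribute at most $C\gamma^{-1/2}\gamma$ by (8). The others are handled by the Cauchy–Schwarz inequality.

Let $B_r$ be the closed ball of radius $r\le1$ about $e_1$, and write $\omega=r+o(1)$. We say that $T$ *covers* $x$ if $T\supseteq T(e_1)\cup T(x-e_1)$ and $|T|\le4k$. For $x,x'\in B_r$, the outputs $y_t=w_t^\top x$ and $y_t'=w_t^\top x'$ satisfy

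$$|y_t^2+y_ty_t'+y_t'^2-3s_t^2|\le C\Big(rs_t^2+\frac{(y_t-s_t)^2+(y_t'-s_t)^2}{r}\Big).$$

Deleting the indices in $T\setminus T(e_1)$ changes the sum in (9) by $O(\sqrt\gamma)$, by (8). Combining (9) and (10), we obtain

**Lemma 1** *W.h.p., whenever $T$ covers $x,x'\in B_r$, we have $y_t^2,y_t'^2\le C\gamma^{-1/2}=o(L^2)$ for $t\notin T$, and*

$$\frac1n\sum_{t\notin T}(y_t^2+y_ty_t'+y_t'^2-\mu)\,w_tw_t^\top=H+E,\qquad\|E\|=O(\omega). \tag{11}$$

## 3. LOCAL CONVERGENCE ON FINITE SAMPLES

We first express the spectrum of $J$ through the largest output. We then find the size of that output and draw the consequences for the two algorithms.

### 3.1. The Jacobian Near a Source

Put $\psi(y)=y^3-\mu y$ and

$$F(x)=\frac1n\sum_t\psi(w_t^\top x)\,w_t. \tag{12}$$

This is the gradient of a constant modulus cost, whose link with the kurtosis is classical [13]. Nonzero zeros of $F$ are critical for $f$. Conversely, if $\varphi(x)=1$ and (5) holds, then $\sqrt{\mu/\beta}\,x$ is a zero of $F$.

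Suppose that such a critical point lies in $\mathcal U_\delta$, with $x_1>0$. By (9), both $\|x-e_1\|$ and $\hat{\mathbb E}[(y-s)^2]^{1/2}$ are at most $\delta+o(1)$. The first coordinate of (5), Hölder's inequality and convexity give

$$\beta\,\hat{\mathbb E}[ys]=\hat{\mathbb E}[y^3s]\le\beta^{3/4}\hat{\mathbb E}[s^4]^{1/4},\qquad\beta\ge\hat{\mathbb E}[s^4]+4\hat{\mathbb E}[s^3(y-s)].$$

So $|\beta-\mu|\le C\delta+o(1)$ for small $\delta$. The corresponding zero of $F$ is therefore within $C\delta+o(1)$ of $e_1$.

Now let $x\in B_r$ be a zero of $F$, with $r$ small, and set $Y(x)=\max_t|y_t|/L$. Then $\varphi(x)^2=1+O(\omega)$. The normalized fourth moment is $\beta=\mu/\varphi(x)^2$, so $\beta-3=\kappa+O(\omega)$.

Let $T$ cover $x$ and contain an index $t^*$ of largest $|y_t|$. A unit vector $\xi\in\mathcal T_x$ has $\xi_1=O(\omega)$, so (11) with $x'=x$ gives $\frac3n\sum_{t\notin T}y_t^2(w_t^\top\xi)^2=3+O(\omega)$. Since $3/(n|\kappa|)=1/(mL^2)$, (6) yields

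$$\operatorname{sgn}(\kappa)\frac{\xi^\top\hat CJ\xi}{\xi^\top\hat C\xi}=\frac{1+O(\omega)}{m}\sum_{t\in T}\Big(\frac{y_t}L\Big)^2(w_t^\top\xi)^2+O(\omega). \tag{13}$$

By (8), the sum lies between $0$ and $(1+o(1))mY(x)^2$. It vanishes for some unit $\xi\in\mathcal T_x$, because $|T|=o(m)$. Also by (8), the vector $w_{t^*}/\|w_{t^*}\|$ is within $O(\omega)$ of $\mathcal T_x$. Its normalized projection makes the sum at least $(1-O(\omega))mY(x)^2$. This proves

**Lemma 2** *For every small $r_0>0$ there is $\delta>0$ such that the following holds w.h.p. Each critical point of $f$ in $\mathcal U_\delta$ is represented by a zero of $F$ in $B_{r_0}$. Each zero $x\in B_r$, $r\le r_0$, is a fixed point of FastICA. At that point, the smallest eigenvalue of $\operatorname{sgn}(\kappa)J$ is $O(\omega)$, and the largest is $(1+O(\omega))Y(x)^2+O(\omega)$.*

### 3.2. The Largest Outputs

For $\kappa>0$ we truncate the nonlinearity. In that case fix $\eta_0\in(0,1)$ and put $c_0=1-\eta_0^2$. For $\kappa<0$, put $\eta_0=\infty$ and $c_0=1$. Define

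$$\bar\psi(y)=\int_0^y\big(3\min(u^2,\eta_0^2L^2)-\mu\big)du,\qquad\bar\chi(\eta)=\int_0^\eta\big(1-\operatorname{sgn}(\kappa)\min(u^2,\eta_0^2)\big)du.$$

Thus $\bar\psi=\psi$ on $[-\eta_0L,\eta_0L]$. The function $\bar\chi$ is odd, has derivative at least $c_0$, and agrees on $[-\eta_0,\eta_0]$ with

$$\chi(\eta):=\eta-\operatorname{sgn}(\kappa)\eta^3/3.$$

From the identity $y-\gamma\bar\psi(y)/\kappa=L\bar\chi(y/L)+\gamma\mu y/\kappa$ we get, uniformly in $y$,

$$y-\frac\gamma\kappa\bar\psi(y)=(1+o(1))L\bar\chi(y/L),\qquad\gamma|\bar\psi(y)|\le CL|\bar\chi(y/L)|. \tag{14}$$

For $|S|\le k$, let $\bar F_S(x)=\frac1n\sum_{t\notin S}\bar\psi(w_t^\top x)w_t$. If $T\supseteq S$ covers $x,x'\in B_r$, then Lemma 1 gives

$$\bar F_S(x)-\bar F_S(x')=(H+E)(x-x')+\frac1n\sum_{t\in T\setminus S}\big(\bar\psi(y_t)-\bar\psi(y'_t)\big)w_t. \tag{15}$$

*Monotonicity.* Let $\Sigma=\operatorname{diag}(1,-\operatorname{sgn}\kappa,\dots,-\operatorname{sgn}\kappa)$. Since $\mu\ge1$, we have $\Sigma H\succeq|\kappa|I$. Let $D$ be diagonal, with entries at least $-\mu$ and, if $\kappa>0$, at most $(3-c_0/2)L^2$.

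If $\kappa<0$, then $\Sigma=I$ and $\frac1nW_TDW_T^\top\succeq-2\mu\gamma I$ by (8). If $\kappa>0$, the same matrix has norm at most $(1-c_0/6+o(1))\kappa$. In both cases, for $r\le r_0$ with $r_0$ small enough,

$$\xi^\top\Sigma\Big(H+E+\frac1nW_TDW_T^\top\Big)\xi\ge c\|\xi\|^2\quad\text{for all }\xi. \tag{16}$$

The divided differences of $\bar\psi$ obey the bounds imposed on $D$. Hence

$$(x-x')^\top\Sigma\big(\bar F_S(x)-\bar F_S(x')\big)\ge c\|x-x'\|^2\quad\text{on }B_{r_0}. \tag{17}$$

*The feedback of samples on their own outputs.* Suppose that $x,x'$ are within $o(1)$ of $e_1$, and that $\bar F_S(x)-\bar F_S(x')=-W_Sp/n$. By (15), $(H+E)(x-x')=-W_T\tilde p/n$, where $\tilde p\in\mathbb R^T$ extends $p$ and $\|E\|=o(1)$. The matrix $H^{-1}+I/\kappa$ is a multiple of $e_1e_1^\top$, so (8) gives

$$\Delta:=W_T^\top(x-x')=\frac\gamma\kappa(I+E')\tilde p,\qquad\|E'\|=o(1).$$

Thus $\|\Delta-\gamma\tilde p/\kappa\|=o(\|\Delta\|)$. By (17) and (8), $\|\Delta\|\le C\gamma\|p\|$. Restricting to $S$, we obtain

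**Lemma 3** *W.h.p., if $|S|\le k$, the points $x,x'$ are within $o(1)$ of $e_1$, and $\bar F_S(x)-\bar F_S(x')=-W_Sp/n$, then*

$$\big\|W_S^\top(x-x')-\gamma p/\kappa\big\|=o(\gamma\|p\|).$$

*Locating the zeros.* Note that $\mathbb E[s\psi(s)]=0$ and $\mathbb E[\psi(s)^2]=\sigma^2$. Define

$$v=\frac1{\kappa n}\sum_t\psi(s_t)\,(0,z_t).$$

Given the $s_t$, the last $m-1$ coordinates of $\sqrt n\,v$ are independent, centered and uniformly sub-Gaussian, with variance $\sigma^2/\kappa^2+o(1)$. Therefore

$$v_1=0,\qquad\|v\|^2=(1+o(1))\frac{\sigma^2\gamma}{\kappa^2},\qquad\|v\|_\infty\le C\sqrt{\frac{\log m}n}. \tag{18}$$

The first coordinate of $\bar F_\emptyset(e_1)$ has mean $O(\gamma)$ and variance $O(1/n)$. The remaining ones differ from $\kappa v$ by a vector of mean squared norm at most $\gamma\,\mathbb E[(\psi-\bar\psi)(s)^2]=o(\gamma)$. So $\bar F_\emptyset(e_1)=\kappa v+o(\sqrt\gamma)$. By (8) and $\sum\bar\psi(s_t)^2\le Cn$, we also have $\|\bar F_S(e_1)\|\le C\sqrt\gamma$ for all $|S|\le k$.

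For $q\in\mathbb R^n$ vanishing on $S$, let $X(S,q)$ be the solution in $B_{r_0}$ of

$$\bar F_S(x)=-Wq/n \tag{19}$$

if there is exactly one, and $e_1$ otherwise. It is a function of the samples outside $S$ alone.

If $\|Wq\|/n=o(1)$, then (17) shows that the field $\Sigma(\bar F_S+Wq/n)$ points outward on the boundary of $B_{r_0}$. By Brouwer's theorem, (19) has a solution. By (17), this solution is unique and within $o(1)$ of $e_1$. We put

$$\bar x=X(\emptyset,0),\qquad\bar y_t=w_t^\top\bar x,\qquad x^{(t)}=X(\{t\},0),\qquad u_t=w_t^\top x^{(t)}.$$

Let $h_t=\bar\psi(s_t+w_t^\top v)-\bar\psi(s_t)$. The $t$-th term of $v$ contributes $\psi(s_t)\|z_t\|^2/(\kappa n)$ to $w_t^\top v$, and the rest of $v$ is independent of $w_t$. It follows that $\mathbb E(w_t^\top v)^6=O(\gamma^3)$. As $|\bar\psi'(y)|\le3y^2+\mu$, we get $\sum h_t^2=o(n)$.

Now (15), with $r=C\sqrt\gamma$, and the relation $Hv=-\kappa v$ give

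$$\bar F_\emptyset(e_1+v)=\bar F_\emptyset(e_1)+(H+E)v+W_Th_T/n=o(\sqrt\gamma).$$

Deleting the $t$-th sample changes this by at most $\sqrt{2m}\,(|\bar\psi(s_t)|+|h_t|)/n=o(\sqrt\gamma)$. By (17), there is a deterministic sequence $\epsilon_m\to0$ with

$$\|\bar x-e_1-v\|\le\epsilon_m\sqrt\gamma,\qquad\max_t\|x^{(t)}-e_1-v\|\le\epsilon_m\sqrt\gamma. \tag{20}$$

Apply Lemma 3 to $\bar x$ and $x^{(t)}$, with $S=\{t\}$ and $p=\bar\psi(\bar y_t)$. Together with (14), this gives

$$u_t=(1+o(1))\,L\,\bar\chi(\bar y_t/L)\quad\text{for all }t. \tag{21}$$

*Counting large outputs.* Let $\mathcal D$ be the deterministic set of points $x=e_1+v'+\zeta$, where $v'$ satisfies (18) and $\|\zeta\|\le\epsilon_m\sqrt\gamma$. For a fresh sample $w$, we have $w^\top x=s+w^\top v'+w^\top\zeta$.

Call a random variable *negligible* if, for all fixed $\epsilon,K>0$ and large $m$, its modulus exceeds $\epsilon L$ with probability at most $e^{-K\Gamma}$. Since $\Gamma=O(L^2/\gamma)$, Assumption 1 shows that $w^\top\zeta$ is negligible whenever $\|\zeta\|=o(\sqrt\gamma)$.

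In case (H), $\Gamma=o(L^2/\gamma)$. So $w^\top v'$ is also negligible, and the tail of $w^\top x$ is that of $s$.

In case (L), $\Gamma$ is of order $L^4$, so $s$ is negligible. If $\Lambda>0$, then $\Gamma=O(\log n)$ and $\Gamma\|v'\|_\infty/L\to0$. Since $\log\mathbb Ee^{uz_j}=u^2/2+O(|u|^3)$ for small $u$, uniformly over the entries of $z$, we find for every fixed real $\lambda$ that

$$\frac1\Gamma\log\mathbb E\exp\Big(\lambda\Gamma\frac{w^\top v'}L\Big)=(1+o(1))\frac{\lambda^2\Gamma\|v'\|^2}{2L^2}\to\frac{\lambda^2}4.$$

By the Gärtner–Ellis theorem [14, Theorem 2.3.6], $w^\top v'/L$ satisfies a large deviation principle with speed $\Gamma$ and rate function $\theta^2$. This holds along every sequence of choices of $v'$.

In both cases we conclude that, for $\Lambda>0$ and fixed $\theta>0$,

$$\mathbb P(|w^\top x|>\theta L)=e^{-(\theta^a+o(1))\Gamma}\quad\text{uniformly in }x\in\mathcal D. \tag{22}$$

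If $\Lambda=0$, the ordinary sub-Gaussian tail bound for $w^\top v'$ still bounds this probability by $e^{-c\Gamma}=o(1/n)$.

The point $x^{(t)}$ is independent of $w_t$, and by (20) all these points lie in $\mathcal D$ w.h.p. Apply Markov's inequality to the number of $t$ with $x^{(t)}\in\mathcal D$ and $|u_t|>\theta L$. For $\theta>\Lambda$, there are no such indices. For $\theta<\Lambda$, there are at most $ne^{-(\theta^a+o(1))\Gamma}$.

For a matching lower bound, let $\theta<\theta'<\Lambda$. Let $x'$ be $e_1+v$ with the terms $t\le m$ of $v$ deleted. The deleted part has mean squared norm $O(\gamma^2)$. After enlarging $\epsilon_m$, we thus have $x'\in\mathcal D$ and $\|x^{(t)}-x'\|\le2\epsilon_m\sqrt\gamma$ for all $t$.

Given $x'$, the number of $t\le m$ with $|w_t^\top x'|>\theta'L$ is binomial. Its mean is $ne^{-(\theta'^a+o(1))\Gamma}\to\infty$, because $m=ne^{o(\Gamma)}$. For $t\le m$, the vector $x^{(t)}-x'$ is independent of $w_t$. Negligibility and Markov's inequality then show, for any fixed $K$, that at most $ne^{-K\Gamma}$ of these indices have $|w_t^\top(x^{(t)}-x')|>(\theta'-\theta)L$. Letting $\theta'\downarrow\theta$ and using (21), we obtain

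**Lemma 4** *For fixed $\theta>0$, the number of $t$ with $|\bar\chi(\bar y_t/L)|>\theta$ is w.h.p. zero if $\theta>\Lambda$, and $ne^{-(\theta^a+o(1))\Gamma}$ if $\theta<\Lambda$. In particular, $Y(\bar x)\to\bar\chi^{-1}(\Lambda)$ in probability.*

### 3.3. The Non-Whitened FastICA Algorithm

If $\kappa<0$, nothing has been truncated. Then $\bar x$ is the only zero of $F$ in $B_{r_0}$, and $Y(\bar x)\to\chi^{-1}(\Lambda)$.

If $\kappa>0$, the truncation must be removed. Call a zero $x\in B_{r_0}$ of $F$ *admissible* if no eigenvalue of $J$ at $x$ exceeds one. By Lemma 2, an admissible zero has $Y(x)\le1+O(\omega)\le2$. Fix $\eta_1\in(0,\eta_0)$ and put

$$U=\{t:|\bar y_t|>\eta_1L\},\qquad V=\{t:|y_t|>\eta_0L\}.$$

Let $T$ cover $x$ and $\bar x$. By Lemma 1, it contains $U$ and $V$. For $t\in T$, we write $\psi(y_t)-\bar\psi(\bar y_t)=D_t(y_t-\bar y_t)+p_t$ as follows.

- If $t\in U$, then $D_t$ is the divided difference of $\bar\psi$, and $p_t=(\psi-\bar\psi)(y_t)$. Here $|p_t|\le8L^3$.
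- If $t\notin U$, then $D_t$ is the divided difference of $\psi$, and $p_t=0$. Here $-\mu\le D_t\le(2+\eta_0^2+O(\omega))L^2$, which is at most $(3-c_0/2)L^2$ for small $r_0$.

Subtracting $\bar F_\emptyset(\bar x)=0$ from $F(x)=0$ gives

$$\Big(H+E+\frac1nW_TDW_T^\top\Big)(x-\bar x)=-W_Tp/n.$$

Hence (16) and (8) imply

$$\|x-\bar x\|\le CL\sqrt{|U|/m},\qquad|V|\le C|U|. \tag{23}$$

The second bound holds because $\|W_T^\top(x-\bar x)\|^2\le CL^2|U|$, while $|y_t-\bar y_t|\ge(\eta_0-\eta_1)L$ on $V\setminus U$.

The function $\chi$ increases on $[0,1]$ from $0$ to $2/3$. If $\Lambda<2/3$, choose $\eta_1<\eta_0<1$ with $\chi(\eta_1)>\Lambda$. Then $U$ is empty by Lemma 4. So $\bar x$ is a zero of $F$, and by (23) no other zero is admissible.

For either sign of $\kappa$, we now apply Lemma 2 at $\bar x$ with $r=C\sqrt\gamma$. Together with (18) and (20), this proves

**Theorem 1** *Let Assumption 1 hold. Suppose that $\kappa<0$, or that $\kappa>0$ and $\Lambda<2/3$. Let $\rho$ be the smallest solution of (1), with $\rho=\infty$ if $\Lambda=\infty$. There is $\delta>0$, independent of $m$ and $A$, such that w.h.p. FastICA has a fixed point $[\bar x]\in\mathcal U_\delta$ with the following properties.*

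1. *$\mathrm{ISR}(\bar x)=(1+o(1))\,\sigma^2m/(\kappa^2n)$.*
2. *The extreme eigenvalues of $\operatorname{sgn}(\kappa)J$ tend in probability to $0$ and $\rho$. In particular, the convergence factor tends to $\rho$.*
3. *If $\kappa<0$, then $f$ has no other critical point in $\mathcal U_\delta$. If $\kappa>0$, then $J$ has an eigenvalue greater than one at every other critical point in $\mathcal U_\delta$.*

It remains to treat $\kappa>0$ and $\Lambda>2/3$. An admissible zero has $|\chi(y_t/L)|\le2/3$ for all $t$, since $|\chi|\le2/3$ on $[-2,2]$. We show that the samples with large leave-out outputs cannot all meet this bound.

Choose $\theta\in(2/3,\Lambda)$ with $\theta^a<2(2/3)^a$. Then choose $\eta_1<\eta_0<1$ and $\nu$ with $\theta^a/2<\nu<\chi(\eta_1)^a$. Put

$$S=\{t:|\bar\chi(\bar y_t/L)|>\theta\}\subseteq U,\qquad N=\lceil ne^{-\nu\Gamma}\rceil.$$

Then $N\to\infty$ and $N\le k$ for large $m$. By Lemma 4, $|S|=ne^{-(\theta^a+o(1))\Gamma}$ and $|U|=o(N)$. By (23), every admissible zero is within $o(1)$ of $e_1$ and has $|V|\le N$.

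The sets $S$ and $V$ depend on all the samples, so we need a uniform estimate. Consider all pairs $(S',q)$ such that $|S'|\le N$, $q$ vanishes on $S'$, and $q$ has at most $N$ nonzero entries, each of modulus at most $8L^3$. By (17) and (8), the vector $\zeta=X(S',q)-X(S',0)$ satisfies

$$\|\zeta\|\le CL^3\sqrt{mN}/n=e^{-(\nu/2+o(1))\Gamma}.$$

First restrict the entries of $q$ to multiples of $e^{-\nu\Gamma}$. This leaves at most $(en/N)^{2N}(CL^3e^{\nu\Gamma})^N\le e^{CN\Gamma}$ pairs. For each of them, $\zeta$ is independent of the $z_t$ with $t\in S'$. Conditionally on any nonzero $\zeta$, sub-Gaussianity gives

$$\mathbb E\exp\Big(c\sum_{t\in S'}\big((0,z_t)^\top\zeta\big)^2\big/\|\zeta\|^2\Big)\le2^N.$$

By Markov's inequality and a union bound, $\sum_{t\in S'}((0,z_t)^\top\zeta)^2\le CN\Gamma\|\zeta\|^2$ for all these pairs at once.

To handle the first coordinate of $\zeta$, note that all moments of $s$ are finite. Hölder's inequality gives $\|s_{S'}\|^2\le C_jN(n/N)^{1/j}$ for every fixed $j$, and hence $\|s_{S'}\|^2\le Ne^{o(\Gamma)}$.

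Finally, rounding a general $q$ toward zero onto the grid changes $W_{S'}^\top\zeta$ by at most $C\gamma\sqrt Ne^{-\nu\Gamma}$, again by (17) and (8). So all pairs satisfy

$$\big\|W_{S'}^\top\big(X(S',q)-X(S',0)\big)\big\|^2\le ne^{-(2\nu+o(1))\Gamma}=o(|S|). \tag{24}$$

Now suppose that an admissible zero $x$ exists. Put $q_t=(\psi-\bar\psi)(y_t)\mathbf 1_{t\notin S}$. This vector is supported in $V\setminus S$, so (24) applies to $(S,q)$. The equation $F(x)=0$ reads

$$\bar F_S(x)-\bar F_S(X(S,q))=-W_S\psi(y_S)/n.$$

Since $y-\gamma\psi(y)/\kappa=L\chi(y/L)+\gamma\mu y/\kappa$, Lemma 3 gives

$$\|W_S^\top X(S,q)\|\le(2/3+o(1))\,L\sqrt{|S|}.$$

On the other hand, Lemma 3 for $\bar x$ and $X(S,0)$, together with (14) and the definition of $S$, gives

$$\|W_S^\top X(S,0)\|\ge(\theta-o(1))\,L\sqrt{|S|}.$$

As $\theta>2/3$ and $S$ is nonempty, these two bounds contradict (24). We have proved

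**Theorem 2** *Let Assumption 1 hold with $\kappa>0$ and $\Lambda>2/3$. There is $\delta>0$ such that, w.h.p., $J$ has an eigenvalue greater than one at every critical point of $f$ in $\mathcal U_\delta$.*

Equation (1) has the solution $\rho=1$ at $\Lambda_c=4/3$ if $\kappa<0$, and at $\Lambda_c=2/3$ if $\kappa>0$. Define

$$n^*=\frac{\sqrt6\,\sigma}{\Lambda_c|\kappa|^{3/2}}\;m\sqrt{\log m}\ \text{ in case (L)},\qquad n^*=\frac{3b^2}{\Lambda_c^2|\kappa|}\;m(\log m)^{2/\alpha}\ \text{ in case (H)}. \tag{25}$$

If $n/n^*\to\ell\in[0,\infty]$, then (3) gives $\Lambda=\Lambda_c/\ell$ in case (L) and $\Lambda=\Lambda_c/\sqrt\ell$ in case (H). The two theorems therefore yield

**Corollary 1** *Let Assumption 1 hold and let $n/n^*\to\ell$. For some $\delta>0$, the following holds w.h.p. If $\ell>1$, FastICA has exactly one attracting fixed point in $\mathcal U_\delta$. If $\ell<1$, all of its fixed points in $\mathcal U_\delta$ are unstable.*

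### 3.4. The Conjugate Gradient Algorithm

The local theory of the CG algorithm requires only a non-degenerate extremum. Precisely, consider Smith's restarted CG method with exact geodesic line searches, for a smooth function on a $d$-dimensional Riemannian manifold. If it converges to a critical point with positive definite Hessian, then it converges $d$-step quadratically [15, Theorem 5.3]. The same rate is stated, without proof, for the variant in [1].

Definiteness at a critical point does not depend on the metric. By (6), it is decided by the sign of $\beta-3$ and the position of the eigenvalues of $J$ relative to $+1$. By Lemma 2, $J$ always has an eigenvalue near zero in $\mathcal U_\delta$. Theorems 1 and 2 thus give

**Corollary 2** *In the setting of Corollary 1, the following holds w.h.p.*

1. *If $\kappa<0$, then $[\bar x]$ is a non-degenerate local minimum of $f$ for every $\ell$, including $\ell=0$.*
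2. *If $\kappa>0$ and $\ell>1$, then $[\bar x]$ is a non-degenerate local maximum of $f$.*
3. *If $\kappa>0$ and $\ell<1$, then $f$ has no local extremum in $\mathcal U_\delta$.*

For negative kurtosis, the local CG theory therefore applies as soon as $n/m\to\infty$, while FastICA needs $n^*$ samples. For positive kurtosis, the two algorithms have the same threshold.

**Remark 1** For $\kappa<0$, the instability comes from an eigenvalue of $J$ below $-1$. Damping, as in the stabilized FastICA of [2], removes it, and Theorem 1 says how much to use. Replacing the scalar shift $3$ in (2) by $3+d$ turns $J$ into $((\beta-3)J-dI)/(\beta-3-d)$. For finite $\Lambda$, the choice $d=|\kappa|\rho/2$ gives the limiting factor $\rho/(2+\rho)<1$.

## 4. EXAMPLES

The table evaluates (25) for three laws of the wanted source. In the first two rows, all $m$ sources may have the stated law. In the third, the other sources must still have sub-Gaussian tails.

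| Wanted source | $\kappa$ | Parameters | Threshold $n^*$ |
|---|---|---|---|
| Uniform | $-6/5$ | (L), $\sigma^2=108/175$ | $\frac34\sqrt{15/7}\;m\sqrt{\log m}$ |
| Bernoulli–Gaussian, active with probability $p<1$ | $3(1-p)/p$ | (H), $\alpha=2$, $b^2=2/p$ | $\frac{9}{2(1-p)}\,m\log m$ |
| Laplace | $3$ | (H), $\alpha=1$, $b^2=1/2$ | $\frac98\,m\log^2m$ |

For the uniform sources used in [1], the sample sizes $4n^*$, $2n^*$, $n^*$ and $n^*/2$ give limiting convergence factors of about $0.10$, $0.36$, $1$ and $2.29$. In all four cases, the fixed point has $\mathrm{ISR}\sim3m/(7n)$, the value predicted by the fixed-dimensional theory [4]. FastICA thus becomes unstable while its fixed point is still as accurate as that theory predicts.

These numbers are limits, not simulation results. At the threshold, $m/n$ decays only as a power of $\log m$, so corrections at practical dimensions may be considerable. The results are also local. Below $n^*$, no choice of starting point can supply a stable fixed point near the source. Above $n^*$, reaching the attracting fixed point without prior information is a separate task, and [7] gives evidence that efficient algorithms need about $m^2$ samples for it.
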